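# The Number of Extremal Depth Records of a Gaussian Functional Random Walk

Claude

*Autonomous unpublished manuscript*

## Abstract

Record curves offer a simple way to explore a functional time series. A curve is a record if, on arrival, it is one of the two least deep curves seen so far. For a random walk, the number of records among $n$ curves has been taken to grow like $\sqrt n$, as it does for scalars. We ask whether this count can detect the roughness of the curves, and we show that with extremal depth it can. For a continuously observed random walk whose Gaussian innovations are nondegenerate with Hölder index $H$, the count is $\sqrt n\,(\log n)^{1/(2H)+o(1)}$ in probability. Brownian motion, Brownian bridge and Ornstein–Uhlenbeck innovations give the exponent one. If the standardized innovations are also smooth with constant speed, the count divided by $\sqrt{n\log n}$ converges in distribution. The limit is a randomly weighted area of a Brownian envelope. For all these walks, the record-based unit root test with extremal depth has asymptotic size zero.

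**Some key words:** Extremal depth; Functional random walk; Functional unit root test; Persistence probability; Record curves.

**Short title:** Extremal Depth Records

## 1 Introduction

When curves are observed one after another, it is natural to count those that are more extreme than their predecessors. Martínez-Hernández and Genton (2019) made this precise by ranking curves with a functional depth. They proposed to read the type of a series from the growth of its number of records $N_n$. For random walks with symmetric innovations they stated, under conditions on the depth ranking, a distribution-free limit for $N_n/\sqrt n$, and they based a unit root test on it.

For scalar walks with symmetric continuous steps, the rate $\sqrt n$ is classical (Sparre Andersen, 1954; Feller, 1971). In $\mathbb R^d$, a symmetric walk with a density leaves the convex hull of its past at time $n$ with probability of order $(\log n)^{d-1}/\sqrt n$ (Kabluchko et al., 2017). Godrèche and Luck (2024) studied the number of these convex records in the plane by heuristics and simulation. Such records need only be extreme in some direction. A depth record must also outrank the other extreme observations.

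One of the two depths used by Martínez-Hernández and Genton is the extremal depth (ED) of Narisetty and Nair (2016). It ranks curves first by how much of the sample envelope they occupy. A related criterion was used by Fraiman et al. (2014) to detect deterministic trends. Rough curves divide the envelope into more pieces than smooth curves do, yet only two curves are least deep at any time. Does the roughness then affect the number of records? To our knowledge this question has not been considered.

We make three contributions for Gaussian random walks: 1) the growth rate of $N_n$, including its logarithmic exponent, under a two-sided Hölder condition; 2) the limit law of $N_n/\sqrt{n\log n}$ for smooth innovations with constant speed; and 3) the consequences for the unit root test.

The main tool is an estimate, uniform in time, for the probability that the walk stays positive on a small set. For a fixed finite-dimensional cone, the asymptotics are due to Denisov and Wachtel (2015). Our cones can be infinite-dimensional and they vary with $n$. The exponent that we obtain is the analogue of the expansion $1/2+c/\sqrt{2\pi}$ for Brownian motion above the barrier $c\sqrt t$ (Sire et al., 2000). Shifts and log-concavity have been applied to persistence before (Aurzada and Dereich, 2013; Feldheim et al., 2021).

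Section 2 describes the model and the records. Section 3 states the results, Section 4 applies them to the test, and Section 5 discusses their scope. The Appendix contains the proofs.

## 2 Preliminaries

### 2.1 Functional random walks

Let $X_0=0$ and $X_i=X_{i-1}+\varepsilon_i$, where the $\varepsilon_i$ are independent copies of a continuous centered Gaussian process $\varepsilon$ on $(0,1)$ with positive variance. ED depends only on pointwise ranks, so we standardize to $\operatorname{Var}\varepsilon(s)=1$.

To treat maxima and minima together, let $\mathbb S=(0,1)\times\{+,-\}$, with Lebesgue measure $\lambda$ of total mass 2. For $a=(s,\pm)$ put $X_i(a)=\pm X_i(s)$. The distance $|a-b|$ is the usual one within a copy of $(0,1)$, and equals 1 between the copies. Let $d(a,b)=[E\{\varepsilon(a)-\varepsilon(b)\}^2]^{1/2}$.

**Assumption 1.** There are $H\in(0,1]$ and $v,C>0$ such that, for every $\eta>0$:

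(i) for some $y_0>0$, $d(a,b)\ge(1-\eta)v\min(|a-b|,y_0)^H$ for all $a,b\in\mathbb S$;

(ii) $d(s,s')\le(1+\eta)v|s-s'|^H$ on some compact interval $J\subset(0,1)$ of positive length;

(iii) $d(s,s')\le C|\operatorname{logit}s-\operatorname{logit}s'|^H$ on $(0,1)$.

**Assumption 2.** Assumption 1 holds with $H=1$, and $d(s,s')=v|s-s'|+O(|s-s'|^2)$ uniformly.

**Example 1.** Brownian motion and the Brownian bridge have correlations $\exp\{-|g(s)-g(s')|/2\}$, with $g=\log$ and $g=\operatorname{logit}$. They satisfy Assumption 1 with $H=1/2$, and $v=1$ and $v=2$ respectively.

A stationary process satisfies Assumption 1 if its correlation is $1-\{v^2/2+o(1)\}|y|^{2H}$ at small lags $y$ and has modulus below one on $(0,1]$. This includes the Ornstein–Uhlenbeck process. It satisfies Assumption 2 if, moreover, the correlation is $1-v^2y^2/2+O(|y|^3)$. Two examples are $\exp(-v^2y^2/2)$, and $\cos vy$ with $v<\pi$.

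### 2.2 Extremal depth records

Define the *cell* and the *share* of curve $i$ at time $t$ by
$$A_{i,t}=\{a\in\mathbb S: X_i(a)>X_j(a)\text{ for all }0\le j\le t,\ j\ne i\},\qquad w_{i,t}=\lambda(A_{i,t}).$$
Thus $w_{i,t}$ is the length of the set on which $X_i$ is the highest or the lowest curve.

ED first compares the lengths of the sets on which curves have the smallest possible pointwise depth. Other depth levels only break ties. Hence a strictly larger share gives a strictly smaller ED.

Following Martínez-Hernández and Genton (2019), $X_t$ is a *record* if its depth is one of the two smallest among $X_0,\dots,X_t$. Let $N_n$ be the number of records up to time $n$. We use only two facts:

- $X_t$ is a record if at most one $i<t$ has $w_{i,t}\ge w_{t,t}$;
- $X_t$ is not a record if two indices $i<t$ have $w_{i,t}>w_{t,t}$.

## 3 Properties of the Number of Records

### 3.1 Growth rate

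**Proposition 1.** *Under Assumption 1, as $n\to\infty$,*
$$\frac{\log(N_n/\sqrt n)}{\log\log n}\overset{p}{\longrightarrow}\frac1{2H}.$$

Proof: Given in the Appendix.

The heuristic reason is as follows. The envelope has about $k=(\log n)^{1/H}$ places where a large cell can form. An old curve must beat its past and its future throughout its cell, whereas the newest curve must beat only its past. If an unusually large cell costs the newest curve a factor $p$ in probability, it costs an old curve $p^2$. The largest old cells have $kp^2\approx1$. The scalar record probability is therefore multiplied by $kp\approx\sqrt k$.

### 3.2 Limit distribution for smooth curves

Under Assumption 2, put $K=K_n=(2v/\pi)\log n$. For the correlation $\cos vy$ the walk is planar, and $K$ is asymptotically the mean number of edges of its convex hull with normal in the observed directions (Baxter, 1961).

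Let $B_u(a)$, $0\le u\le1$, be the function-valued Brownian motion for which $B_1$ has the law of $\varepsilon$. Its envelope up to time $u$ encloses the area
$$\mathcal A(u)=\int_{\mathbb S}\bar B_u(a)\,da,\qquad \bar B_u(a)=\max_{u'\le u}B_{u'}(a).$$
The *excursions* at $a$ are the components of $\{u:B_u(a)<\bar B_u(a)\}$. Given $B$, take a Poisson process of triples $(a,e,z)$, where $e$ is an excursion at $a$ and $z>0$. Its intensity is $\tfrac12\,da\times(\text{counting measure})\times dz$. Let $\Gamma(u)$ be the second smallest $z$ among the triples with $u\in e$.

**Proposition 2.** *Under Assumption 2, as $n\to\infty$,*
$$\frac{N_n}{\sqrt{nK_n}}\overset{d}{\longrightarrow}\frac1{\sqrt8}\int_0^1\sqrt{\Gamma(u)}\;d\mathcal A(u).$$
*The limit is almost surely positive and has mean $3/4$.*

Proof: Given in the Appendix.

A triple represents a cell near $a$ with share $(2/K)\log(K/z)$, which lasts through the excursion $e$. The square root of $\Gamma$ reflects the advantage of the newest curve.

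## 4 Application to the Functional Unit Root Test

The test of Martínez-Hernández and Genton (2019) rejects a unit root when $N_n/\sqrt n$ falls below a fixed quantile.

**Corollary 1.** *For ED records of random walks satisfying Assumption 1:*

1. *$N_n/\sqrt n\to\infty$ in probability, so the test has asymptotic size zero.*
2. *Suppose that deterministic critical values $c_n$ give $P(N_n<c_n)\to p\in(0,1)$ for one walk of index $H$. Then $P(N_n<c_n)$ tends to 0 for every walk of smaller index, and to 1 for every walk of larger index.*

Proof: Given in the Appendix.

By Example 1, the null limit in Corollary 1 of that paper therefore fails, with ED and continuous observation, for the three innovation laws of its simulation study. Its derivation reduces the ranking to a comparison with the latest upper and lower records. That reduction uses its Assumption 5, which we do not impose.

## 5 Discussion

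For the Gaussian walks considered here, ED records detect the roughness of the innovations. Continuous observation matters. On a fixed finite grid, every ED record is a scalar record at some grid point, so $EN_n=O(\sqrt n)$. The effects are logarithmic, and we make no claim about moderate sample sizes. We have not obtained a limit law for $H<1$, and we have not treated non-Gaussian or dependent innovations.

## Appendix: Proofs

Write $L=\log n$, $\ell=\log L$, $\alpha=1/H$, $n_0=nL^{-2-2\alpha}$, $\delta=L^{-1/4}$ and $\rho_t=\binom{2t}{t}4^{-t}\sim(\pi t)^{-1/2}$. Integer parts are omitted where harmless. A quantity is *negligible* if it is $O(L^{-k})$ for every $k$. The letter $R$ denotes a sufficiently large constant. Intervals of $\mathbb S$ lie within one copy of $(0,1)$. Let $\tau_t(a)$ be the index $i\le t$ maximizing $X_i(a)$, so that $P\{\tau_t(a)=i\}=\rho_i\rho_{t-i}$.

We use the Slepian and Sudakov–Fernique inequalities. We also use Gaussian concentration: $Ee^{\pm(S-ES)}\le e^{\sigma^2/2}$ if $S$ is the supremum of a bounded centered Gaussian process with variances at most $\sigma^2$.

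For compact $T\subset\mathbb S$, let $\xi_t(T)$ indicate that $T$ lies in a single cell at time $t$. Put $p_t(T)=P(X_1,\dots,X_t>0\text{ on }T)$. Time reversal and symmetry give
$$P(T\subset A_{t,t})=p_t(T),\qquad q_t(T):=E\xi_t(T)=\sum_{i=0}^tp_i(T)p_{t-i}(T).\tag{1}$$
Let $\omega(T)=E\max_T\varepsilon$. For a small absolute constant $\omega_0$, set $\bar\omega=\min\{\omega(T),\omega_0\}$ and
$$\gamma(T)=\bar\omega/\sqrt{2\pi}-\bar\omega^{3/2}.$$
Then $\gamma$ increases with $T$ and is at most $1/10$. Since $\omega(\{a,b\})=d(a,b)/\sqrt{2\pi}$,
$$\gamma(T)\ge c\,d(a,b)\ge c'|a-b|^H\qquad(a,b\in T).\tag{2}$$

### A.1 Staying positive on a small set

**Lemma 1.** *Let $Y$ be a standard Gaussian walk. For $\phi\in\mathbb R^t$, with $\phi_0=0$, let $F(\phi)=P(Y_j>\phi_j,\ 1\le j\le t)$. With $\nu_j=\rho_{t-j}/(\rho_t\sqrt{2\pi j^3})$,*
$$-\tfrac12\sum_j(\Delta\phi_j)^2\le\log\{F(\phi)/\rho_t\}+\sum_j\nu_j\phi_j\le0.$$

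**Proof.** Sparre Andersen's theorem gives $F(0)=\rho_t$. A bridge of $j$ steps from 0 to 0 is positive with probability $1/j$, by cyclic exchangeability. Hence $\partial_j\log F(0)=-\nu_j$. The function $\log F$ is concave (Prékopa, 1973), which gives the upper bound.

Let $E^+$ and $P^+$ refer to the walk conditioned to be positive. Shifting the Gaussian density gives
$$\log\{F(\phi)/\rho_t\}+\tfrac12\sum(\Delta\phi_j)^2=\log E^+\exp\Big(-\sum\Delta\phi_j\Delta Y_j\Big).$$
The right side is convex, which gives the lower bound. $\Box$

Splitting the sums at $t/2$ shows that
$$\sum_j\nu_j\sqrt j=\frac{\log t}{\sqrt{2\pi}}+O(1),\qquad\mu_k:=\sum_{j\ge k}\nu_j\le\frac C{\sqrt k}.$$
The choice $\phi_j=-\min(j,k)/\sqrt k$ in the proof gives $E^+e^{Y_k/\sqrt k}\le C$. Together with the lower bound for $\phi_j=D\min(j/k,1)$, this yields
$$E^+Y_k^2\le Ck,\qquad P^+\Big(\min_{k\le j\le t}Y_j\le D\Big)\le CD/\sqrt k.\tag{3}$$

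**Lemma 2.** *Write $\omega=\omega(T)$ and $\gamma=\gamma(T)$, and let $t,D\ge1$.*

(a) $P(X_1,\dots,X_t>-D\text{ on }T)\le C(D^2/t)^{1/2+\gamma}$.

(b) *If $\omega\le\omega_0$, then* $|\log\{p_t(T)/\rho_t\}+\gamma\log t|\le C(\omega^{4/3}\log t+\omega)$.

(c) *If $\omega\le\omega_0$, then* $P(T\cap A_{t,t}\ne\emptyset)\le\rho_te^{C\omega(1+\log t)}$.

**Proof.** Suppose first that $\omega\le\omega_0$. Fix $a\in T$ and let $r(b)=E\varepsilon(a)\varepsilon(b)=1-O(\omega^2)$. Write
$$X_j(b)=r(b)\{Y_j-Z_j(b)\},\qquad Y_j=X_j(a).\tag{4}$$
Then $Z$ is independent of $Y$ and $E\max_TZ_1^2\le C\omega^2$. The barrier $\phi_j=\max_TZ_j\ge0$ has mean $\{\omega+O(\omega^2)\}\sqrt j$.

The sum $\sum\nu_j\phi_j$ is a supremum of Gaussian variables with variances at most $C\omega^2\sum\mu_k^2\le C\omega^2(1+\log t)$. By concentration,
$$E\exp\Big(\pm\sum\nu_j\phi_j\Big)\le\exp\{\pm\omega\log t/\sqrt{2\pi}+C\omega^2\log t+C\omega\}.\tag{5}$$
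Now $p_t(T)=EF(\phi)$. The probability in (c) is at most $EF(-\phi)$, by reversal and the symmetry of $Z$. The probability in (a) with $D=1$ is at most $EF(\phi-2)$. Lemma 1 and (5) give all three upper bounds.

For general $D$, observe the walk only at multiples of $\lceil D^2\rceil$. If $\omega>\omega_0$, replace $\varepsilon$ by $c\varepsilon+\sqrt{1-c^2}\,\zeta$, where $c=\omega_0/\omega$ and $\zeta$ is an independent standard normal variable. This increases all correlations, so Slepian's inequality completes (a).

For the lower bound in (b), we smooth the barrier. Put $\eta=\omega^{2/3}$, $t_0=0$, $t_1=1$ and $t_{k+1}=\lceil(1+\eta)t_k\rceil$. Let $O_k$ be the oscillation of $\phi$ on $[t_k,t_{k+1}]$. Doob's inequality gives $EO_k^2\le C\omega^2(t_{k+1}-t_k)$.

Let $\psi$ interpolate linearly between $\psi_0=0$ and the values $\psi_{t_k}=\phi_{t_k}+O_{k-1}+O_k$. Then $\psi\ge\phi$ and $E(\psi_j-\phi_j)\le C\omega\sqrt{\eta j+1}$. Each of the $O(1+\eta^{-1}\log t)$ blocks contributes $O(\omega^2)$ to $E\sum(\Delta\psi_j)^2$. Lemma 1 and Jensen's inequality, applied to $p_t(T)\ge EF(\psi)$, finish the proof. $\Box$

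By (1), we always have $q_t(T)\le Ct^{-2\gamma}$. If $\omega=O(\ell/L)$ and $n_0\le t\le n$, then (1), Lemma 2(b) and $\sum\rho_i\rho_{t-i}=1$ give
$$p_t(T)=\rho_tn^{-\gamma}\{1+O(\delta)\},\qquad q_t(T)=n^{-2\gamma}\{1+O(\delta)\}.\tag{6}$$

We can now dispose of early times. The shares sum to 2 and none exceeds 1, so a record has $w_{t,t}\ge1/t$. Its cell therefore meets $[1/(8t),1-1/(8t)]\times\{+,-\}$. By Assumption 1(iii) and Sudakov–Fernique, this set is covered by $O(L^{1+\alpha})$ intervals with $\omega\le1/L$. Lemma 2(c) gives
$$EN_{2n_0}=O(\sqrt n).\tag{7}$$

### A.2 Two large cells

**Lemma 3.** *Let $a\in T$ and $b\in T'$, and let $\gamma,\gamma',\gamma''$ be the exponents of $T$, $T'$, $T\cup T'$. For $1/t\le\theta\le1$, define*
$$\Sigma(g,g')=\begin{cases}t^{-g}\theta^{g'/2},&g'\ge2g,\\(1+g'\log t)\,t^{-\min(g,g')},&g'<2g.\end{cases}$$
*With $C$ depending only on an upper bound for $\omega(T\cup T')$:*

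(a) $P\{\xi_t(T)=\xi_t(T')=1,\ |\tau_t(a)-\tau_t(b)|\le\theta t\}\le C\,\Sigma(2\gamma+2\gamma',2\gamma'')$;

(b) $P(T'\subset A_{t,t},\ T\subset A_{i,t}\text{ for some }t-\theta t\le i<t)\le C\rho_t\,\Sigma(2\gamma+\gamma',\gamma'')$.

**Proof.** Fix $i<j\le t$, and put $k=j-i$ and $d=d(a,b)$. Let
$$G_m=\{1+\min(m,k)\}^{-1/2-\gamma}\max(1,m/k)^{-1/2-\gamma''},$$
and define $G'_m$ with $\gamma'$ in place of $\gamma$. We claim that
$$P(T\subset A_{i,t},\,T'\subset A_{j,t})\le Cd\,k^{-1-\gamma-\gamma'}G_iG'_{t-j}.\tag{8}$$
We may assume $a\ne b$, since otherwise the event is empty.

Cut the innovations into seven independent blocks. Four inner blocks adjoin $i$ and $j$, with lengths $\min(i,k)$, $\lfloor k/3\rfloor$, $\lfloor k/3\rfloor$ and $\min(t-j,k)$. There remain a middle block and two possibly empty outer blocks. On the event in (8), each inner block, read away from $i$ or $j$ with the appropriate sign, is a walk that stays positive on $T$ or $T'$. Call this event $\mathcal E$.

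Use the norm $\|f\|=\max_{T\cup T'}|f|+|f(a)-f(b)|/d$. Each moment of $\|\varepsilon\|$ is bounded, and $r=E\{\varepsilon(a)\varepsilon(\cdot)\}$ has norm at most 2. Write the middle sum as $\sqrt k\,\zeta r+M$, where $\zeta$ is normal with variance in $[1/3,1]$ and is independent of $M$. Let $D$ be 1 plus $k^{-1/2}$ times the sum of the norms of $M$ and of the four inner sums.

Decompose $X_m$ into dyadic increments, and for each increment retain only the constraints that precede it. Minkowski's inequality and Lemma 2(a) give
$$E(\|X_m\|^5;\,X_1,\dots,X_m>0\text{ on }T)\le Cm^{5/2}m^{-1/2-\gamma}.$$
Thus $E(D^5;\mathcal E)$ is at most $C$ times the product of the four inner persistence bounds.

Let $D'=D+2|\zeta|$. Each outer block, read outwards with the appropriate sign, must stay above $-D'\sqrt k$ on all of $T\cup T'$. By Lemma 2(a), the conditional probability of this is at most $CD'^4$ times the second factors of $G_i$ and $G'_{t-j}$.

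Finally, $X_j-X_i$ has opposite signs at $a$ and $b$, so $|X_j(a)-X_i(a)|\le dD'\sqrt k$. This reads $|\zeta-\zeta_0|\le dD'$, with $\zeta_0$ determined by the inner blocks. The Gaussian integral of $D'^4$ over such $\zeta$ is at most $CdD^5$. This proves (8).

We have $G_m\le C\{t/(m+1)\}^{3/5}G_t$ for $m\le t$, and $G_t\le t^{-1/2}k^{-\gamma}(k/t)^{\gamma''}$. Summing (8) over $k\le|j-i|<2k$ therefore gives at most
$$Cd\,k^{-2\gamma-2\gamma'}(k/t)^{2\gamma''}\ \text{ in (a)},\qquad Cd\,\rho_tk^{-2\gamma-\gamma'}(k/t)^{\gamma''}\ \text{ in (b)}.$$
Sum over dyadic $k\le\theta t$, using $d\le C\gamma''$. In (a), the case $i=j$ adds $q_t(T\cup T')\le Ct^{-2\gamma''}$, which satisfies the stated bound. $\Box$

In both cases $\Sigma(g,g')\le C_\eta t^{-(1-\eta)\min(g,g')}$ for every $\eta>0$.

Put $m_1=ne^{-3\sqrt L}$, $m_2=ne^{-2\sqrt L}$ and $m_3=ne^{-\sqrt L}$. Applied to single points, Lemma 3(a) shows that for $n_0\le t\le n$,
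$$P\{|\tau_t(a)-\tau_t(b)|\le2m_3\}\text{ is negligible if }|a-b|\ge\delta.\tag{9}$$

For a set $T$ with base point $a\in T$, let $\xi'_t(T)$ indicate that curve $\tau_t(a)$ exceeds, on $T$, every other $X_j$ with $j\le t$ and $|j-\tau_t(a)|\le m_1$.

**Lemma 4.** *Let $n_0\le t\le n$ and $\omega(T)=O(\ell/L)$.*

(a) $\xi_t(T)\le\xi'_t(T)$ *and* $E\xi'_t(T)=q_t(T)\{1+O(\delta)\}$.

(b) *Let $f$, with $|f|\le1$, be a function of $\tau_t(a)$ and of at most $L^2$ variables $\tau_t(b)$ or $\xi'_t(T')$ whose base points $b$ satisfy $|a-b|\ge\delta$. Then $\operatorname{Cov}\{\xi'_t(T),f\}$ is negligible. This remains true if $f$ is multiplied by a fixed bounded Lipschitz function of finitely many values $X_j(s)/\sqrt n$.*

**Proof.** Condition on $\tau_t(a)=i$. Up to a negligible probability, $m_2\le i\le t-m_2$. The two walks $X_i(a)-X_{i\pm j}(a)$ are independent walks conditioned to be positive. The residual innovations $\varepsilon_j-\varepsilon_j(a)r$ are unaffected by the conditioning.

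(a) On each side, apply Lemma 1 to the barrier $\phi_j1\{j\le m_1\}$. Since $\nu_j\ge(2\pi j^3)^{-1/2}$, the computation in (5) bounds the conditional probability by $m_1^{-\gamma}\{1+O(\delta)\}=n^{-\gamma}\{1+O(\delta)\}$. Now compare with (6).

(b) Let $k=m_2-m_1$. Let $Q(y,y')$ be the $k$-step density of $Y$ killed if it is nonpositive at an intermediate time. Then $\partial_y\log Q(y,y')=E_{y,y'}Y_1-y$, where $E_{y,y'}$ refers to the positive bridge.

A Gaussian bridge conditioned to lie above a barrier increases stochastically with its endpoints and with the barrier, by the inequality of Preston (1974). Subtracting $jy'/k$ at time $j$ moves the endpoint to 0 and lowers the barrier. Hence $0\le E_{y,y'}Y_1-E_{y,0}Y_1\le y'/k$. Integrating in $y$,
$$1\le\frac{Q(y,y')Q(0,0)}{Q(y,0)Q(0,y')}\le e^{yy'/k}.$$
Divide the $P^+$-density of $(Y_j)_{j\le m_1}$ and $(Y_j)_{j\ge m_2}$ by this ratio. The result is a smaller measure of product form. By (3), its mass is at least $1-E^+(Y_{m_1}Y_{m_2})/k=1-O(\sqrt{m_1/m_2})$. Its normalized first factor does not depend on the length of the walk.

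Up to negligible total variation, the innovations within $m_1$ of $\tau_t(a)$ are therefore independent of the pair formed by $\tau_t(a)$ and the innovations beyond distance $m_2$. The former determine $\xi'_t(T)$.

It remains to recover $f$ from the latter. Let $\tilde X$ be the walk with the innovations within $m_2$ of $\tau_t(a)$ set to zero, and let $D=L\sqrt{m_2}$. Outside a negligible event:

- $\max_j|\tilde X_j-X_j|\le D$ at every point involved, by Gaussian tails;
- $|\tau_t(b)-\tau_t(a)|>2m_3$ for every base point $b$, by (9);
- $X_j(b)<X_{\tau_t(b)}(b)-2D$ whenever $j\le t$ and $|j-\tau_t(b)|\ge m_3$, by (3).

Then $\tilde X$ has the same maximizer at $b$ as $X$, and the same innovations around it. The Lipschitz factor changes negligibly. $\Box$

### A.3 The growth rate

Let $W_H$ be standard fractional Brownian motion, with $W_1(s)=s\zeta$ for a standard normal $\zeta$. Put $\kappa=vE\max_{[0,1]}W_H/\sqrt{2\pi}$. By Sudakov–Fernique, an interval $I\subset J\times\{+,-\}$ of length $x$ has
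$$\gamma(I)\le(1+\eta)\kappa x^H.\tag{10}$$

Under Assumption 2, $\kappa=v/(2\pi)$ and $K=4\kappa L$. The triangle inequality gives $d(s,s')\le v|s-s'|$. If $T$ has small diameter $y$, comparison with its two endpoints and with $vW_1$ gives
$$\gamma(T)=\kappa y+O(y^{3/2}).\tag{11}$$
In this case we write $x(z)=(2/K)\log(K/z)$, so that $n^{-2\kappa x(z)}=z/K$.

**Lemma 5.** *Let $x\asymp(\ell/L)^\alpha$, $2n_0\le t\le n$ and $\eta>0$. The probability that, at some time in $[t/2,t]$, fewer than two curves have share at least $x$ is $O(\sigma+\sqrt\delta)$, where $\sigma^2=xn^{2(1+\eta)\kappa x^H}$. Under Assumption 2, for $x=x(z)$ with $1\le z\le\ell^5$, one may take $\sigma^2=1/z$.*

**Proof.** Put $\theta=\sigma+\sqrt\delta$, which we may assume is below 1. Cover $[t/2,t]$ by $O(1/\theta)$ windows $[t',t'']$ with $t''\le(1+\theta)t'$, and fix one of them.

In the first third of $J$, take the intervals $I_j=[a_j,a_j+x]$ whose left ends are spaced by $L^{-\alpha}$, each with both signs. There are $M\asymp L^\alpha$ of them. Write $\xi_j=\xi_{t''}(I_j)$, $q_j=E\xi_j$ and $G_j=1\{\tau_{t''}(a_j)\le t'\}$. If $G_j\xi_j=1$, one cell contains $I_j$ throughout the window.

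If $G_j$ vanishes for both signs, the range of a scalar walk over $[t',t'']$ exceeds its range over $[0,t']$. The first range exceeds $\theta^{1/4}\sqrt{t'}$ with probability $O(\theta^2)$, by eighth moments. The second is below this level with probability $O(\theta^2)$, as eight independent increments show. By Markov's inequality, $M^{-1}\sum G_j\ge1/4$ with probability $1-O(\theta^2)$.

Next we show that
$$E\Big\{M^{-1}\sum_jG_j(\xi_j/q_j-1)\Big\}^2=O(\theta^2).\tag{12}$$
Pairs with $|a_j-a_k|\ge\delta$ contribute at most $O(\delta)$. To see this, expand the product, bound $\xi_j\xi_k$ by $\xi'_j\xi'_k$, and apply Lemma 4.

Every other term is at most $1+E(\xi_j\xi_k)/(q_jq_k)$. If $|a_j-a_k|>Rx$, this is bounded, by (2), (6) and the first case of Lemma 3(a). Such pairs contribute $O(\delta)$. The remaining pairs form a fraction $O(x)$, and contribute $O(x/\min q_j)=O(\sigma^2)$ by (10).

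Under Assumption 2 the last bound improves. Overlapping intervals shifted by $m/L$ must lie in the same cell, so their ratio is $O(e^{-cm}K/z)$ by (6) and (11). Disjoint intervals have ratio $O(\ell)$ by Lemma 3(a) and (11). The total is $O(1/z+\ell x)$. This proves (12).

Thus some $G_j\xi_j$ equals 1 with probability $1-O(\theta^2)$. Repeat the argument in the last third of $J$. By (9), the two cells are distinct outside a negligible event. A union bound over the windows finishes the proof. $\Box$

**Proof of Proposition 1.** Fix $\beta\in(0,\alpha)$ and a small $\eta>0$. Define $x$ by $n^{-\kappa x^H}=L^{-\beta}$.

*Reduction to finite sets.* Let $k$ be a large fixed integer. Place a uniformly shifted lattice of mesh $x/k$ on $\mathbb S$. A set of measure at least $x$ contains on average at least $k$ lattice points. Since $\binom mk\ge m-k+1$, it contains on average at least one $k$-point lattice set $T$. We may therefore use union bounds over these $T$, uniformly in the shift.

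Compare the ordered points of $T$ with $W_H$ at equally spaced points. For large $k$ and $n$, Assumption 1(i) and Sudakov–Fernique give $\gamma(T)\ge(1-\eta)\kappa x^H$. A closed interval $I$ of length $x$ contains such a set. If it is disjoint from $T$, the same comparison gives $\gamma(T\cup I)\ge(1-\eta)\kappa(2x)^H$.

It follows that, for $n_0\le t\le n$ and $\chi\in[1/2,2]$,
$$\sum_Tt^{-\chi\gamma(T)}\le L^{\alpha-\chi\beta+O(\eta)},\qquad\sum_{T\cap I=\emptyset}t^{-\chi\gamma(T\cup I)}\le L^{-2^H\chi\beta+O(\eta)}.\tag{13}$$
Indeed, there are $O(x^{-k})$ sets $T$. By (2), the terms in which $T$, respectively $T\cup I$, has diameter above $Rx$ can be ignored for large $R$. There remain $O(1/x)$ terms in the first sum and $O(1)$ in the second.

*Upper bound.* Take $\beta<\alpha/2$. Apply Lemma 5 at $O(\ell)$ dyadic times. With probability tending to one, every record in $[2n_0,n]$ has $w_{t,t}\ge x$. By Lemma 2(a) and (13), the expected number of times with this property is at most $\sqrt nL^{\alpha-\beta+O(\eta)}$. Use (7), and let $\eta\downarrow0$ and $\beta\uparrow\alpha/2$.

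*Lower bound.* Take $\beta>\alpha/2$, and let $I\subset J\times\{+\}$ have length $x$. The times $t$ with $I\subset A_{t,t}$ form a renewal process. Let $G$ be its gap, $V$ its count in $[1,n]$, and $U=\sum_{t\le n}p_t(I)$.

The identity $\sum_{j\le t}p_j(I)P(G>t-j)=1$, summed over $t\le2n$, gives $U\,E\min(G,n+1)\le2n+1$. By Markov's inequality, $P(V<m)\le2m/U$. By (6) and (10), $V\ge\sqrt nL^{-(1+2\eta)\beta}$ with probability tending to one, uniformly in $I$.

Call a renewal time $t$ *spoiled* if $t<n_0$, or if $\lambda(A_{i,t}\setminus I)\ge x$ for some $i\le t$. Use Lemma 3(b) for $i<t$, Lemma 2(a) for $i=t$, and then (13). The expected number of spoiled times is at most
$$C\sqrt n\,\{L^{-1-\alpha}+L^{\alpha-3\beta+O(\eta)}+L^{-2^H\beta+O(\eta)}\}.$$
For small $\eta$ this is $o\{\sqrt nL^{-(1+2\eta)\beta}\}$.

An unspoiled time is a record, and it cannot be unspoiled for two disjoint intervals. Take $c/x$ disjoint intervals in $J$. By Markov's inequality, with probability tending to one, at least half of them have $\frac12\sqrt nL^{-(1+2\eta)\beta}$ or more unspoiled times. Thus $N_n\ge\sqrt nL^{\alpha-\beta-O(\eta)}$. Let $\eta\downarrow0$ and $\beta\downarrow\alpha/2$. $\Box$

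### A.4 The limit law

Assumption 2 holds throughout this subsection. We realize the walk as $X_i=\sqrt nB_{i/n}$, where $B$ is continuous on $[0,1]^2$. Put $h=L^{-1.1}$, and give each cell the *mark* $z_{i,t}=Ke^{-Kw_{i,t}/2}$. Fix $z>0$ and write $x=x(z)$, so that $w_{i,t}\ge x$ means $z_{i,t}\le z$.

We first show that large cells are almost intervals. Call a pair $a,b$ in an open set $A$ *broken* if $|a-b|\ge x(2z)$ and the two points lie in different components of $A$. Let $\operatorname{br}(A)$ be $h^{-2}$ times the measure of the broken pairs. Let $c_y(A)$ count the components of length at least $y$.

Suppose that $\lambda(A)=w\ge x$ and $\operatorname{br}(A)<1$. Order $\mathbb S$ by placing one copy before the other. Some pair drawn from the first and last portions of $A$ of measure $h$ is unbroken. Hence $A$ contains an interval of length $w-2h$. Also, two components of length at least $x$ produce broken pairs of measure at least $x^2/2$. Therefore
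$$c_x(A)-\operatorname{br}(A)\le1\{\lambda(A)\ge x\}\le c_{x-2h}(A)+\operatorname{br}(A).\tag{14}$$

For $x(2z)\le|a-b|\le Rx$, apply (6) and (11) to $\{a,b\}$ and to $[a,b]$. The pair is broken in some cell with probability $O(\delta/L)$, and in $A_{t,t}$ with probability $O(\rho_t\delta/\sqrt L)$. For more distant pairs, Lemma 2(a) gives $O(L^{-5})$ and $O(\rho_tL^{-5})$. Uniformly in $n_0\le t\le n$, we obtain
$$E\sum_i\operatorname{br}(A_{i,t})=O(\ell L^{-0.05}),\qquad E\operatorname{br}(A_{t,t})=o(\rho_t\sqrt K).\tag{15}$$

**Lemma 6.** *Let $t=un$, with $u\in(0,1]$ fixed. With probability tending to one, every cell with share at least $x(z)$ is an interval, up to a set of measure $O(h)$. Let $a_i$ be the left end of the longest component of a nonempty cell $A_{i,t}$. The points $(a_i,z_{i,t})$ converge, jointly with $B$, to a Poisson process of intensity $\frac12\,da\,dz$ independent of $B$.*

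**Proof.** The first statement follows from (15). On a grid of mesh $h$, call a maximal set of consecutive points with the same $\tau_t$ a *run*. The first bound in (15) also holds for the number of broken grid pairs. With probability tending to one, large cells therefore correspond bijectively to long runs, and shares differ from lengths by $O(h)$. Since $Kh\to0$, it suffices to treat runs, marked according to their lengths.

Fix $0=z_0<z_1<\dots<z_k=z$. Let $\zeta_{a,j}$ indicate that a run starts at $a$ with mark in $(z_{j-1},z_j]$. Starting points within $2x$ of the boundary contribute $O\{x/(hL)\}=o(1)$ and are discarded.

For $y$ a multiple of $h$, the indicator that a run of length at least $y$ starts at $a$ is $\xi_t(T)-\xi_t(T\cup\{a-h\})$, where $T$ is the grid in $[a,a+y]$. So $\zeta_{a,j}$ is a signed sum of at most four variables $\xi_t$. Since $\delta=o(Kh)$, (6) and (11) give $E\zeta_{a,j}\sim h(z_j-z_{j-1})/2$.

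We apply Theorem 2 of Arratia et al. (1989). It bounds the total variation distance between a family of indicators and independent Poisson variables with the same means by $C(b_1+b_2+b_3)$. Here $b_1$ sums products of means over neighbors, and $b_2$ sums expected products over distinct neighbors. The term $b_3$ sums $E|E(\zeta-E\zeta\mid\text{non-neighbors})|$.

We work under the measure tilted by a fixed Lipschitz function, with values in $[1,2]$, of finitely many values of the rescaled walk. Indicators are neighbors if their starting points are within $2\delta$.

- Lemma 4 shows that the tilt changes each mean by $O(\delta/L)$, and that $b_3=O\{\delta/(hL)\}\to0$.
- We have $b_1=O(\delta)$.
- Each long run contains a pair $\{a',a'+y\}$, with $a'$ in a subgrid of mesh about $1/L$ and a fixed $y=x-O(1/L)$. Pairs from distinct runs span disjoint intervals. By Lemma 3(a) and (11), two such pairs occur together with probability $O(\ell L^{-2})$. There are $O(\delta L^2)$ neighboring choices, so $b_2=O(\delta\ell)$.

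The Poisson limit is thus the same under every such tilt, which gives independence from $B$. $\Box$

**Lemma 7.** *For fixed $0<u<u'\le1$,*
$$(nK)^{-1/2}\,\#\{un<t\le u'n:z_{t,t}\le z\}\overset{p}{\longrightarrow}\sqrt{z/8}\,\{\mathcal A(u')-\mathcal A(u)\},$$
*uniformly for $z$ in bounded sets.*

**Proof.** Let $I=[a,a+x]$ and $\gamma=\gamma(I)$. Let $V_I$ count the times $1\le t\le un$ with $I\subset A_{t,t}$, and let $V_a$ count those with $a\in A_{t,t}$. We show that, uniformly in $a$,
$$E(n^\gamma V_I-V_a)^2=o(n).\tag{16}$$
By Lemma 2(b), $n^\gamma p_k(I)\sim\rho_k(n/k)^\gamma$ uniformly in $1\le k\le n$. The renewal property then gives $n^{2\gamma}EV_I^2=EV_a^2+o(n)$.

For the cross term, an $I$-time $t$ followed by an $a$-time $t+k$ has probability $p_t(I)\rho_k$. For the opposite order, use (4) and put $D=\sqrt{n/L}$. An $a$-time $t$ is followed by the $I$-time $t+k$ if three conditions hold:

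- $k$ is an $I$-time of the walk restarted at $t$;
- $Y_{t+k}-Y_t>2D$;
- $|Z_j|\le D$ on $I$ for all $j\le n$.

The first holds without the second with probability at most $Cp_{\lfloor k/2\rfloor}(I)D/\sqrt k$, by conditioning on the last $\lfloor k/2\rfloor$ innovations. The third fails with negligible probability, independently of $Y$. So this order has probability at least $\rho_tp_k(I)\{1-o(1)\}$ when $k\ge\eta n$, for any fixed $\eta>0$. Hence $n^\gamma E(V_IV_a)\ge EV_a^2-o(n)$, which proves (16).

The ladder heights of $Y$ have mean $1/\sqrt2$ (Feller, 1971, Section XVIII.5). The law of large numbers and $EV_a^2=O(n)$ give $V_a/\sqrt n\to\sqrt2\,\bar B_u(a)$ in $L^1$. Integrating over $a$, we obtain for each real $y$
$$\frac1{\sqrt{nK}}\sum_{t\le un}\sum_c\{K\lambda(c)-2\log K-y\}^+\overset{p}{\longrightarrow}\sqrt2\,e^{-y/4}\mathcal A(u),$$
where $c$ runs over the components of $A_{t,t}$. Both sides are convex in $y$, so their derivatives converge. At $z=e^{-y/2}$ this reads
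$$(nK)^{-1/2}\sum_{t\le un}c_{x(z)}(A_{t,t})\overset{p}{\longrightarrow}\sqrt{z/8}\,\mathcal A(u).$$
Now use (14) and (15). Uniformity in $z$ follows from monotonicity. $\Box$

**Lemma 8.** (a) *$P(z_{t,t}\le z)\le C\rho_t\sqrt{Kz}$ for $n_0\le t\le n$ and $1\le z\le\ell^5$.*

(b) *For fixed $z$,*
$$\lim_{\theta\downarrow0}\limsup_{n\to\infty}\max_{n_0\le t\le n}\frac{P(z_{t,t}\le z,\ z_{i,t}\le z\text{ for some }t-\theta t\le i<t)}{\rho_t\sqrt K}=0.$$

**Proof.** In a set of measure at least $x$, consider pairs drawn from its first and last portions of measure $1/L$. These pairs have total measure $L^{-2}$ and diameter at least $x-2/L$. So the probability in (a) is at most $L^2\int p_t(T)\,dT$, over pairs $T$ of such diameter. Lemma 2(a), (2) and (11) give (a).

In (b), we obtain pairs $T$ and $T'$ from two disjoint cells. Their union has diameter at least $2x-4/L$. By Lemma 3(b), the probability is at most
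$$CL^4\rho_t\iint\Sigma(2\gamma+\gamma',\gamma'')\,dT\,dT',$$
the integral being restricted by these three diameter conditions. We split it into three parts.

- If either pair has diameter above $Rx$, then $\Sigma=O(L^{-5})$.
- Otherwise, if $\gamma''<2(2\gamma+\gamma')$, all four points are within $O(x)$ of one another. This region has measure $O(x^3)$, and $\Sigma=O(\ell/L)$ on it. It contributes $O(\rho_t\ell^4)$.
- In the remaining region, $\Sigma\le t^{-2\gamma-\gamma'}\theta^{c|a-a'|}$, where $a$ and $a'$ are the left ends. Integration over the two diameters leaves $C\rho_t\sqrt K\iint\theta^{c|a-a'|}\,da\,da'$.

The last integral tends to zero with $\theta$. $\Box$

**Proof of Proposition 2.**

*Tightness.* Apply Lemma 5 at the times $2^{-j}n\ge2n_0$, with levels $z(j+1)^4$ for a fixed $z\ge1$. Outside an event of probability $O(z^{-1/2})+o(1)$, every record in the $j$th dyadic period has mark at most $z(j+1)^4$. By Lemma 8(a), the expected number of times with such a mark is $O(\sqrt{nKz})$. With (7), this shows that $N_n/\sqrt{nK_n}$ is tight.

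Applied at sample size $u_0n$, tightness shows that the records before time $u_0n$ can be ignored as $u_0\downarrow0$. We fix a rational $u_0\in(0,1)$.

*The leading old cells.* Take $r$ with $u_0r$ an integer, and put $t_j=\lfloor jn/r\rfloor$. For $j\le k$, let $\Gamma^n_{j,k}$ be the second smallest of the marks $z_{i,t_k}$, $i\le t_j$. Let $\Gamma_{j,k}\in(0,\infty]$ be the second smallest $z$ among the triples of Section 3.2 with $e\supset[j/r,k/r]$. We claim that
$$\big(B,(\Gamma^n_{j,k})_{1\le j\le k\le r}\big)\overset{d}{\longrightarrow}\big(B,(\Gamma_{j,k})_{1\le j\le k\le r}\big).\tag{17}$$

Apply Lemma 6 to the independent walks on the $r$ blocks $[t_{j-1},t_j]$. The endpoints of the blocks can be ignored, by Lemma 8(a) and time reversal. The cell of any other curve at time $t_k$ is its cell within its own block, intersected with the set where that block has the highest maximum among the first $k$.

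The rescaled block maxima converge uniformly to continuous functions of $a$. The limiting Poisson points are independent of $B$, so these functions almost surely take distinct values at each point. With probability tending to one, each large interval is therefore either wholly retained or wholly lost.

Finally, for almost every $a$, an excursion covers $[j/r,k/r]$ exactly when the highest of the first $k$ blocks is among the first $j$. The excursion then starts in that block. This identifies the two Poisson descriptions and proves (17).

*A sandwich.* Let $j\ge u_0r$ and $t_j<t\le t_{j+1}$. Cells only shrink with time, so a record at $t$ must have $z_{t,t}\le\Gamma^n_{j,j+1}$. Conversely, $t$ is a record if $z_{t,t}<\min(\Gamma^n_{j,j},z)$ and no $i\in(t_j,t)$ has $z_{i,t}\le z$. By Lemma 8(b), the expected number of times excluded by the last condition, divided by $\sqrt{nK}$, vanishes as $n\to\infty$ and then $r\to\infty$.

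Write $\Delta_j=\mathcal A\{(j+1)/r\}-\mathcal A(j/r)$. By Lemma 7 and (17), up to this error, $(N_n-N_{u_0n})/\sqrt{nK}$ lies between variables that converge in distribution to
$$\frac1{\sqrt8}\sum_{j=u_0r}^{r-1}\sqrt{\min(\Gamma_{j,j},z)}\,\Delta_j\quad\text{and}\quad\frac1{\sqrt8}\sum_{j=u_0r}^{r-1}\sqrt{\Gamma_{j,j+1}}\,\Delta_j.\tag{18}$$
The second sum is read as infinite if some $\Gamma_{j,j+1}$ is infinite.

*Closing the gap.* Let $\epsilon_j=\frac12\lambda\{a:\bar B_{(j+1)/r}(a)>\bar B_{j/r}(a)\}$. Suppose that $\bar B(a)$ and $\bar B(b)$ both increase in this block. Then the walk $\sqrt r(B_{j/r}-B_{(j-i)/r})$, $i\le j$, stays above $-D$ at $a$ and $b$. Here $D$ is 1 plus the rescaled oscillations at $a$ and $b$ in the block, and it is independent of the past. Lemma 2(a) and dominated convergence give
$$E\sum_j\epsilon_j\Delta_j\le C\iint r^{-1/2}\sum_{j=1}^rj^{-1/2-\gamma(\{a,b\})}\,da\,db\longrightarrow0\qquad(r\to\infty).\tag{19}$$

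For large $r$, the oscillation in any block is smaller than the range over $[0,u_0]$, except on a set of $s$ of vanishing measure. Where this holds, the maximum can increase for at most one sign. So $\max_{j\ge u_0r}\epsilon_j\le2/3$ with probability tending to one.

Condition on $B$, and let $u\in[j/r,(j+1)/r]$. The variables $\Gamma_{j,j}$, $\Gamma(u)$ and $\Gamma_{j,j+1}$ are the second points of Poisson processes with rates in $[1-\epsilon_j,1]$, and the last variable is the largest. When $\epsilon_j\le2/3$, their square roots therefore differ by $O(\epsilon_j)$ in conditional mean.

By (19), as $r\to\infty$ and then $z\to\infty$, both sums in (18) tend in probability to $8^{-1/2}\int_{u_0}^1\sqrt\Gamma\,d\mathcal A$. Letting $u_0\downarrow0$ proves the convergence.

By (19) again, the Poisson rate that defines $\Gamma(u)$ equals 1 for $d\mathcal A$-almost every $u$. Hence the limit is positive, and its mean is
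$$\frac1{\sqrt8}\cdot\frac{3\sqrt\pi}4\cdot E\mathcal A(1)=\frac1{\sqrt8}\cdot\frac{3\sqrt\pi}4\cdot2\sqrt{\frac2\pi}=\frac34.\qquad\Box$$

**Proof of Corollary 1.** Part 1 follows directly from Proposition 1. In part 2, Proposition 1 forces $\log(c_n/\sqrt n)/\log\log n\to1/(2H)$. Applying it to the second walk gives the two limits. $\Box$
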